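# How Constant Must the Step Size Be? A Threshold for the Implicit Bias of Momentum in Diagonal Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In continuous time, the path of momentum gradient descent with step size $\gamma$ and momentum $\beta$ is determined by $\lambda=\gamma/(1-\beta)^2$. We ask how accurately $\lambda$ must be held constant for the recovered solution to be meaningful. For 2-layer diagonal linear networks, the critical relative accuracy has order $\lambda^{-1/2}$. Relative fluctuations below $c/\sqrt\lambda$ cannot dislodge a network that has fitted its data. Fluctuations of size $C/\sqrt\lambda$, applied for a finite time, can send it exactly to any prescribed interpolator, with any prescribed nonzero balancedness, while the training loss stays $O(1/\lambda)$. We prove the steering result both for the flow and for the discrete algorithm.

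## 1 Introduction

An overparametrised network can fit its data in many ways, and the optimiser decides which fit is returned. Diagonal linear networks are a standard model for studying this choice (Woodworth et al., 2020).

Papazov, Pesme and Flammarion (2024) used this model to analyse momentum. They observed that the continuous-time path depends on the hyperparameters only through $\lambda=\gamma/(1-\beta)^2$. They then characterised the recovered interpolator through the asymptotic balancedness of the weights. Throughout their analysis, $\lambda$ is exactly constant.

We ask how much depends on that exactness. Two simpler cases suggest that little does. For gradient flow, a varying step size only changes the speed along the path. For linear regression with momentum, started at rest, every schedule keeps the iterates in an affine space containing a single interpolator.

With both momentum and a second layer, the answer changes. A ripple in the step size, whose relative size vanishes as $\lambda$ grows, can select any interpolator.

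### 1.1 Main Contributions

- Near a minimiser with top Hessian eigenvalue $\sigma$, relative fluctuations below $h_0/\sqrt\lambda$ are harmless when $h_0<1/\sqrt\sigma$ and $\lambda$ is large (Proposition 1).
- Relative fluctuations of size $C/\sqrt\lambda$ can redirect a converging run to any minimiser with nonzero balancedness (Theorem 1). The critical order is therefore $\lambda^{-1/2}$.
- The loss remains $O(1/\lambda)$ during the transfer. This order is necessary for raising the balancedness within a compact nondegenerate region (Proposition 2).
- After a warm-up, every interpolator can be reached from the usual initialisation at rest, in continuous and in discrete time (Corollary 1 and Theorem 2).

### 1.2 Related Works

**Step Sizes and Implicit Bias.** Large steps and noise alter the bias of diagonal networks (Even et al., 2023), and the margin bias of Adam depends on its schedule (Gronich and Vardi, 2026). Closest to our mechanism, Caporali, Altschuler and Hanin (2026) use a feedback step size at the edge of stability to sustain oscillations across a manifold of minimisers. Their iterates descend the sharpness, as in Arora, Li and Panigrahi (2022). Our steps are small and almost constant, and the destination is arbitrary.

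**Reachability.** Josz and Ouyang (2025) show that gradient descent can reach any local minimum from a suitable initial point. Marcotte, Gribonval and Peyré (2024) and Yi and You (2026) classify the conservation laws that survive momentum when the loss is allowed to vary. We fix the data and the run, and vary one scalar.

**Resonance and Control.** Banman et al. (2022) identified parametric resonance as a cause of divergence for momentum under covariate shift. The force that fast normal oscillations exert along a manifold is classical (Rubin and Ungar, 1957; Takens, 1980; Bornemann, 1997, with friction). Our feedback is of the type introduced by Jurdjevic and Quinn (1978). The passage from recurrence to controllability is due to Lobry (1974) and Bonnard (1981).

## 2 From Constant to Varying Step Sizes

**Scheduled Momentum.** Consider the recursion
$$w_{k+1}=w_k-\gamma_k\nabla F(w_k)+\beta(w_k-w_{k-1}).\tag{1}$$
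With $t=k(1-\beta)$ and $\lambda(t)=\gamma_k/(1-\beta)^2$, it discretises
$$\ddot w+\dot w+\lambda(t)\nabla F(w)=0.\tag{2}$$
For constant $\lambda$, this is the momentum gradient flow MGF($\lambda$) of Papazov et al., with time measured in units of $\lambda$.

**Ripples.** A *ripple of amplitude $h_0$* around $\lambda$ is a schedule
$$\lambda(t)=\lambda+\sqrt\lambda\,h(t),\qquad |h(t)|\le h_0,$$
with $h$ piecewise continuous. The relative change in the step size is at most $h_0/\sqrt\lambda=h_0(1-\beta)/\sqrt\gamma$. We measure the distance from rest by the energy
$$\mathcal E=\tfrac12|\dot w|^2+\lambda F(w).$$

## 3 Rippled Momentum Flow over Diagonal Linear Networks

**The Model.** Let $X\in\mathbb R^{n\times d}$, $y\in\mathbb R^n$, $\theta=u\odot v$ and $F=\frac1{2n}|X\theta-y|^2$. We use the orthonormal coordinates $w_{\pm i}=(u_i\pm v_i)/\sqrt2$. Set $a_{\pm i}=\pm X_{\cdot i}/\sqrt n$ and $b=y/\sqrt n$, and let $j$ range over the $2d$ signed indices. Then
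$$F=\tfrac12|f|^2,\qquad f(w)=\tfrac12\sum_j w_j^2a_j-b .$$
The Jacobian $J$ of $f$ defines the kernel and the sharpness:
$$K=JJ^\top=\sum_jw_j^2a_ja_j^\top,\qquad S=\tfrac12\operatorname{tr}K .$$
The balancedness is $\Delta_i=|u_i^2-v_i^2|=2|w_{+i}w_{-i}|$.

**Assumption 1 (Generic data).** We have $d>n$ and $y=X\theta^\circ$ for some $\theta^\circ\ne0$. The matrix $X$ lies outside a Lebesgue-null set depending on $\theta^\circ$, given by Lemma 1.

This assumption is in force throughout. It holds almost surely for sparse regression with Gaussian inputs, centred or not. By Fubini's theorem, it also covers almost every pair $(X,y)$.

**The Minimisers.** Let
$$\mathcal M=\{w: f(w)=0,\ K(w)\text{ invertible}\}.$$
This is a manifold of dimension $m=2d-n$, on which the eigenvalues of $K$ are the nonzero eigenvalues of $\nabla^2F$. It contains every minimiser with $\Delta>0$, because $K\succeq\sum_i\Delta_ia_ia_i^\top$. Thus every interpolator $\theta$ is represented in $\mathcal M$ with every balancedness $\Delta>0$, by taking $w_{\pm i}^2=\sqrt{\theta_i^2+\Delta_i^2/4}\pm\theta_i$.

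### 3.1 Robustness below the Threshold

**Proposition 1.** *Let $\mathcal K\subset\mathcal M$ be compact, let $\sigma=\max_{\mathcal K}\|K\|$, and suppose $0<\vartheta<1-h_0\sqrt\sigma$. There are $\rho,\lambda_1>0$ with the following property. If $\lambda\ge\lambda_1$, $\operatorname{dist}(w_0,\mathcal K)\le\rho$ and $\mathcal E_0\le\rho$, then under every ripple of amplitude $h_0$ the flow converges to a point of $\mathcal M$, and*
$$\mathcal E_t\le2\mathcal E_0e^{-\vartheta t},\qquad\int_0^\infty|\dot w_t|\,dt\le4\sqrt{\mathcal E_0}/\vartheta .$$

The later such a ripple begins in a converging run, the less it can change the limit.

### 3.2 Arbitrary Bias above the Threshold

Our main result shows that a larger constant gives complete control of the limit.

**Theorem 1.** *There is an open set $\mathcal G\subset\mathcal M$ of full measure with the following property. For all compact sets $\mathcal K_0\subset\mathcal G$ and $\mathcal K_1\subset\mathcal M$, there are constants $C,\lambda_1$ such that the following holds for every $\lambda\ge\lambda_1$.*

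*Take almost any state $(w_0,\dot w_0)$ from which MGF($\lambda$) converges to a point of $\mathcal K_0$. For every target $w^\star\in\mathcal K_1$ and every time $t_0$, there is a ripple of amplitude $C$, with $h=0$ outside a bounded interval $[t_1,t_2]\subset[t_0,\infty)$, under which*
$$\lim_{t\to\infty}w_t=w^\star\qquad\text{and}\qquad\sup_{t\ge t_1}F(w_t)\le C/\lambda .$$

**Any Target, at Any Time.** The target may represent the sparse ground truth or an interpolator with arbitrarily large test error. The constant $C$ depends neither on $\lambda$ nor on how long the network has already been converging.

**The Size of the Loss.** Papazov et al. show that the balancedness decreases unless a weight $w_j$ changes sign. A sign change requires a loss of the order appearing in Theorem 1.

**Proposition 2.** *Fix $h_0$ and a compact set $U\subset\mathbb R^{2d}$ on which $K$ is invertible. The following holds for all sufficiently small $\mu>0$ and all $\lambda$. Suppose that a trajectory under a ripple of amplitude $h_0$ stays in $U$ and satisfies $F(w_t)\le\mu^2/\lambda$ for all $t$. Suppose also that initially $w_j\neq0$ and $|\dot w_j|\le\mu|w_j|$ for all $j$. Then no $w_j$ changes sign, and $\Delta_t\le e^{2\mu}\Delta_0$ for all $t$.*

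### 3.3 Training from Rest

**Corollary 1.** *Fix $\bar w$ with nonzero coordinates, for instance $(\bar u,\bar v)=(\mathbf 1,0)$. For all but finitely many scales $\alpha>0$ and every $w^\star\in\mathcal M$, there are $C,\lambda_1$ with the following property. For each $\lambda\ge\lambda_1$, some schedule takes the flow from rest at $\alpha\bar w$ to the limit $w^\star$. It consists of a finite warm-up with values in $(0,1]$, followed by a ripple of amplitude $C$ around $\lambda$ that is eventually constant. After the warm-up, the loss is at most $C/\lambda$.*

**Limitations.** The constant $C$ is not explicit, so we determine the order of the threshold and not its exact value. The ripple is tuned to the data, the run and the target. We make no claim about random fluctuations. The warm-up is used because the limit of MGF($\lambda$) from a fixed initialisation might leave every compact subset of $\mathcal G$ as $\lambda\to\infty$.

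### 3.4 Sketch of Proof

**A Second Momentum Flow.** Near $\mathcal M$, the flow has $n$ normal modes with frequencies of order $\sqrt\lambda$ and damping of order one. A ripple of constant amplitude can overcome this damping by parametric resonance. When the frequencies are distinct, one scalar ripple can regulate all $n$ mode energies. If each energy is kept equal to $c(t)$ times the corresponding eigenvalue of $K$, the motion along $\mathcal M$ approximately solves
$$\nabla_t\dot q+\dot q+c(t)\operatorname{grad}S(q)=0,\qquad c(t)\ge0.\tag{3}$$
Here $\nabla_t$ and $\operatorname{grad}$ are the covariant derivative and the gradient on $\mathcal M$. This is equation (2) again, with the sharpness as its loss and with a freely chosen schedule.

**Reaching the Target.** The force in (3) always points downhill, but inertia can carry the point uphill. A change of time removes the friction, and recurrence together with a Lie bracket computation shows that (3) can reach every point of $\mathcal M$. Brouwer's fixed-point theorem then removes the approximation error.

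## 4 Momentum Gradient Descent over Diagonal Linear Networks

The discrete algorithm also reaches the target exactly.

**Theorem 2.** *Take $\alpha\bar w$ and $w^\star$ as in Corollary 1. There are $C,\lambda_1$ such that the following holds for each $\lambda\ge\lambda_1$ and all $\beta<1$ sufficiently close to $1$, depending on $\lambda$. Put $\gamma=\lambda(1-\beta)^2$. There are step sizes for which recursion (1), started at $w_0=w_1=\alpha\bar w$, converges to $w^\star$. They lie in $(0,(1-\beta)^2]$ during a finite warm-up and are eventually equal to $\gamma$. After the warm-up,*
$$|\gamma_k/\gamma-1|\le C/\sqrt\lambda\qquad\text{and}\qquad F(w_k)\le C/\lambda .$$

## 5 Conclusion

At large $\lambda$, the interpolator selected by momentum tolerates relative step-size fluctuations only up to order $\lambda^{-1/2}$. At that order, the schedule can already choose the interpolator outright. The reduction to (3) uses only the smoothness of $f$ and a simple positive kernel spectrum, so it applies to other architectures. Whether (3) is controllable for them remains open.

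## Organisation of the Appendix

Appendix A proves Propositions 1 and 2. Appendix B steers equation (3). Appendix C controls the normal modes. Appendix D proves the main results.

## A Notation and Lower Bounds

Where $K$ is invertible, define
$$J^\dagger=J^\top K^{-1},\quad P=I-J^\dagger J,\quad p=P\dot w,\quad \dot w^\perp=\dot w-p=J^\dagger\dot f,\quad N=\mathcal E-\tfrac12|p|^2 .$$
Write $P'[x]$ for the derivative of $P$ in direction $x$. Since $\nabla F=J^\top f$ and $PJ^\top=0$,
$$\dot{\mathcal E}=-|\dot w|^2-\sqrt\lambda\,h\langle J\dot w,f\rangle,\qquad\dot p=-p+P'[\dot w]\dot w.\tag{4}$$

### A.1 Proof of Proposition 1

Choose $\vartheta'>\vartheta$ and a compact neighbourhood $U$ of $\mathcal K$ on which $K$ is invertible and $1-h_0\|J\|>\vartheta'$. Set
$$V=\mathcal E+\tfrac12\langle\dot w,J^\dagger f\rangle .$$
While $w\in U$ and $\mathcal E\le1$, we have $V=(1+O(\lambda^{-1/2}))\mathcal E$. Moreover,
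$$\frac d{dt}\langle\dot w,J^\dagger f\rangle=|\dot w^\perp|^2-\lambda(t)|f|^2-\langle\dot w,J^\dagger f\rangle+\langle\dot w,\dot J^\dagger f\rangle.\tag{5}$$
Combining this with (4) and $\sqrt\lambda|\dot w||f|\le\mathcal E$ gives, for large $\lambda$,
$$\dot V\le-\big(1-h_0\|J\|-O(\lambda^{-1/2})\big)\mathcal E\le-\vartheta'V .$$
The energy bound follows, and integrating $|\dot w|\le\sqrt{2\mathcal E}$ gives the length bound. For small $\rho$, these bounds keep $w\in U$ and $\mathcal E\le1$ for all time. ∎

### A.2 Proof of Proposition 2

By (4), $\dot{\mathcal E}\le-\mathcal E+(1+h_0^2\|J\|^2)\lambda F$. Hence $\mathcal E=O(\mu^2)$ for all time.

Put $r_j=\dot w_j/w_j$ and $\nu=K^{-1}J\dot w=O(\mu)$. As long as $w_j\neq0$,
$$\dot r_j+r_j=-r_j^2-\lambda(t)\langle a_j,f\rangle,\qquad\dot\nu+\nu=-\lambda(t)f+O(\mu^2).$$
Thus $R=r_j-\langle a_j,\nu\rangle$ satisfies $|\dot R+R|\le2R^2+O(\mu^2)$ and $R(0)=O(\mu)$. For small $\mu$, $|R|$ cannot reach $1/4$. So $r_j$ stays bounded and $w_j$ never vanishes.

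Finally, $s=\frac d{dt}\log\Delta_i=r_{+i}+r_{-i}$ satisfies $\dot s+s\le0$. Therefore $s(t)\le2\mu e^{-t}$, and integration finishes the proof. ∎

## B Steering along the Minimisers

We use the following standard results. A family of vector fields has *full rank* at a point if its Lie algebra spans the tangent space there.

- **Krener (1974).** Suppose a family has full rank at $z$ in dimension $l$. Then, for some $Y_1,\dots,Y_l$ in the family, the map $(t_1,\dots,t_l)\mapsto e^{t_lY_l}\cdots e^{t_1Y_1}z$ is a local diffeomorphism at some arbitrarily small positive times.
- **Chow–Rashevskii.** If the rank is full on a connected manifold, forward and backward flows join any two points.
- **Nagano (1966).** For analytic fields, the rank is constant along their trajectories.
- **Semialgebraic sets.** We use their dimension theory (Bochnak et al., 1998). A bounded semialgebraic set of dimension at most $l$ can be covered by $O(\delta^{-l})$ balls of radius $\delta\le1$, and has $l$-volume $O(\delta^l)$ in every such ball (Yomdin and Comte, 2004, Chapter 5).

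### B.1 Generic Geometry

Let $\mathcal M_s\subset\mathcal M$ be the set where $K$ has distinct eigenvalues.

**Lemma 1.** *Fix $\theta^\circ\neq0$ and let $y=X\theta^\circ$. For almost every $X$, any $n$ columns are independent, and:*

1. *$\mathcal M$ is connected;*
2. *$f^{-1}(0)\setminus\mathcal M_s$ has dimension at most $m-2$;*
3. *$S|_{\mathcal M}$ has a critical point whose Hessian eigenvalues are distinct and nonzero;*
4. *$\nabla^2F(0)$ is diagonal, with distinct nonzero entries.*

*Proof.* Independence of the columns is clear.

(1) In each open orthant, the map $w\mapsto(w_j^2)_j$ identifies $\mathcal M$ with a convex set. These connected pieces are dense in $\mathcal M$, because the $j$-th coordinate vector is tangent to $\mathcal M$ wherever $w_j=0$.

Since $d>n$, there are interpolators with either sign of $\theta_i$. Hence, for each $j$, there is a point of $\mathcal M$ at which only $w_j$ vanishes, with any prescribed signs elsewhere. Such points join the pieces in adjacent orthants.

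(2) If $K$ is singular, at most $n-1$ pairs $(w_{+i},w_{-i})$ are nonzero. Their support determines the interpolator, so each pair lies on a curve. This part has dimension at most $n-1\le m-2$.

For the rest, replace $X$ by $QX$ with $Q\in GL_n$. This leaves $\mathcal M$ unchanged and replaces $K$ by $QKQ^\top$. The map $Q\mapsto QKQ^\top$ is a submersion into the symmetric matrices, where repeated eigenvalues occur in codimension at least two. So the bad pairs $(Q,w)$ have codimension at least two. For almost every $Q$, the bad $w$ then have dimension at most $m-2$. Fubini's theorem in $(Q,X)$ gives the claim for almost every $X$.

(3) Choose a set $\mathcal I$ of $n$ features that omits some index in the support of $\theta^\circ$. Varying the omitted column shows that, for almost every $X$, the interpolator supported in $\mathcal I$ has $n$ nonzero entries. Represent it by a point $\bar q\in\mathcal M$ with exactly $n$ nonzero coordinates, indexed by a set $\mathcal J$.

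Choose $\nu$ with $\langle a_j,\nu\rangle=|a_j|^2$ for $j\in\mathcal J$. On $\mathcal M$,
$$S=\langle\nu,b\rangle+\tfrac12\sum_{j\notin\mathcal J}\big(|a_j|^2-\langle a_j,\nu\rangle\big)w_j^2 .$$
The coordinates $(w_j)_{j\notin\mathcal J}$ form a chart that is orthonormal at $\bar q$. So $\bar q$ is critical, with eigenvalues $2|a_i|^2$ for $i\in\mathcal I$ and $|a_i|^2\pm\langle a_i,\nu\rangle$ for $i\notin\mathcal I$.

The first group is generically distinct. Given the columns in $\mathcal I$, there are finitely many possible $\nu$, all nonzero. Every other coincidence or vanishing is then a nontrivial polynomial condition on the remaining columns.

(4) We have $\nabla^2F(0)=-\operatorname{diag}(\langle a_j,b\rangle)$. Its entries and their differences have the form $\langle Xz,X\theta^\circ\rangle$ with $z\ne0$. These are nonzero polynomials in $X$. ∎

### B.2 Brackets and Recurrence

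**Lemma 2.** *On a Riemannian manifold, let $G_0$ be the phase-space field of $\nabla_t\dot q+\varkappa\dot q=0$, and let $G_1=(0,-\operatorname{grad}\Phi)$. Suppose $\Phi$ has a critical point whose Hessian $H$ has distinct nonzero eigenvalues. In a chart centred there, let $x$ have nonzero components in an eigenbasis of $H$. Then some determinant of elements of the Lie algebra of $G_0,G_1$ is nonzero at $(\alpha x,0)$ for all small $\alpha\neq0$.*

*Proof.* Define
$$A=\begin{pmatrix}0&I\\0&-\varkappa I\end{pmatrix},\qquad L_k=\begin{pmatrix}0&0\\H^k&0\end{pmatrix},\qquad D_k=\begin{pmatrix}H^k&0\\0&-H^k\end{pmatrix}.$$
The two fields vanish at the origin, with linear parts $A$ and $-L_1$. We have
$$[A,L_k]=D_k-\varkappa L_k,\qquad[L_1,D_k]=2L_{k+1}.$$
So every $L_k$ and $D_k$ with $k\geq1$ is the linear part of a field in the Lie algebra. At $(\alpha x,0)$, these fields equal $\alpha(0,H^kx)$ and $\alpha(H^kx,0)$, up to $O(\alpha^2)$. A Vandermonde determinant completes the proof. ∎

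Now take $\varkappa=0$ and $\Phi=S$ on $\mathcal M$. Let $Z\subset T\mathcal M$ be the set where the rank is not full, and define
$$Z_0=\{q:(q,0)\in Z\},\qquad\mathcal G=\mathcal M_s\setminus Z_0,\qquad\Omega=T\mathcal M_s\setminus Z .$$

**Lemma 3.** *The set $\mathcal G$ is open and has full measure in $\mathcal M$, and $T\mathcal G\subset\Omega$. Any state of $\Omega$ can be joined to any other, within $\Omega$, by finitely many forward trajectories of $G_0+G_1$ and $G_0+2G_1$.*

*Proof.* **The exceptional set.** The fields are rational in the ambient coordinates, so $Z$ is closed and semialgebraic by the Hilbert basis theorem. By Lemmas 1 and 2, $Z_0$ lies in the zero set of a nonzero analytic function on the connected manifold $\mathcal M$. Hence $\dim Z_0\le m-1$.

Scaling velocities by $s>0$ sends $G_0,G_1$ to $G_0/s,sG_1$, so it preserves $Z$. Letting $s\to0$ shows that $(q,p)\in Z$ implies $q\in Z_0$. This proves the first sentence of the lemma.

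Partition $Z_0$ into finitely many smooth semialgebraic manifolds $Q_l$. By Nagano's theorem, the geodesic starting from $(q,p)\in Z$ stays in $Z_0$. Being analytic, it lies in a single $Q_l$ for small positive times. Thus $Z\subset\bigcup_l\overline{TQ_l}$, and $\dim Z\le2m-2$. By Lemma 1, the complement of $\Omega$ in $T\mathcal M$ therefore has codimension at least two. So $\Omega$ is connected.

**Recurrence.** For $c\in\{1,2\}$, the field $G_0+cG_1$ preserves Liouville measure and the energy $\frac12|p|^2+cS$. Fix a sublevel set of this energy. It is bounded because $S$ is a positive definite quadratic form, and so it has finite measure.

A trajectory can leave $T\mathcal M_s$ only by approaching $f^{-1}(0)\setminus\mathcal M_s$. By Lemma 1 and the volume bounds, the states lying over an $O(\delta)$-neighbourhood of this set have measure $O(\delta^2)$. Speeds are bounded, so a trajectory that leaves before time $T$ is in that neighbourhood at some multiple of $\delta$. Such initial states have measure $O((T/\delta+1)\delta^2)$, which tends to zero with $\delta$.

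Hence almost every trajectory in $\Omega$ stays there for all time. By Poincaré's theorem, almost every state is recurrent.

**Controllability.** Let $\mathcal A$ be the forward reachable set of a state in $\Omega$. By Krener's theorem, its interior is dense in its closure $\bar{\mathcal A}$, taken in $\Omega$. So, for either field $Y$, the $Y$-recurrent points of $\mathcal A$ are dense in $\bar{\mathcal A}$.

For such a point $z$, choose $t_k\to\infty$ with $e^{t_kY}z\to z$. Then $e^{-tY}z=\lim e^{(t_k-t)Y}z$ lies in $\bar{\mathcal A}$. By continuity, $\bar{\mathcal A}$ is invariant under backward as well as forward flows, and Chow–Rashevskii gives $\bar{\mathcal A}=\Omega$.

By Krener's theorem for the reversed fields, each target can be reached from a nonempty open set. That set meets $\mathcal A$, so $\mathcal A=\Omega$. ∎

### B.3 Paths to the Target

**Lemma 4.** *Let $q_0\in\mathcal G$ and $q_1\in\mathcal M$. There are a closed coordinate ball $\mathbb B$ around $q_1$, a time $T$, and uniformly bounded controls $c_\xi\ge0$, for $\xi\in\mathbb B$, with the following properties.*

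- *The controls vanish after $T$ and depend continuously on $\xi$ in $L^1$.*
- *The solutions $q_\xi$ of (3) from rest at $q_0$ stay in a compact subset of $\mathcal M_s$ up to time $T$, and in a compact subset of $\mathcal M$ afterwards.*
- *$|q_\xi(t)-\xi|+|\dot q_\xi(t)|=O(e^{-t})$, uniformly in $\xi$.*

*Proof.* Pick $q\in\mathcal G$ in a geodesically convex neighbourhood of $q_1$. Starting at $(q_0,0)$, follow a sequence of flows that gives a local diffeomorphism as in Krener's theorem. Then use Lemma 3 to continue to $(q,\exp_q^{-1}q_1)$.

By the inverse function theorem, a smooth adjustment of the first $2m$ durations reaches $(q,\exp_q^{-1}\xi)$ for every $\xi$ near $q_1$. Follow the geodesic for one more unit of time. This gives a path $\hat q_\xi$ that ends at $\xi$, has total duration $R_\xi$, and solves
$$\nabla_\tau\hat q_\xi'+\hat c_\xi\operatorname{grad}S=0,\qquad\hat c_\xi\in\{0,1,2\}.$$
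Set $\tau=R_\xi(1-e^{-t})$. Then $q_\xi(t)=\hat q_\xi(\tau)$ solves (3) with $c_\xi(t)=R_\xi^2e^{-2t}\hat c_\xi(\tau)$. Choose $T$ just after the final geodesic of $q_{q_1}$ begins, and take $\mathbb B$ small. ∎

## C Controlling the Normal Modes

Let $U\subset\mathbb R^{2d}$ be a compact set on which $K$ has distinct positive eigenvalues $\omega_k^2$. Choose unit eigenvectors $e_k$, locally smooth in $w$. The vectors $\mathbf n_k=J^\top e_k/\omega_k$ form an orthonormal basis of $\ker P$. Define
$$\zeta_k=\sqrt\lambda\langle e_k,f\rangle+i\langle\mathbf n_k,\dot w\rangle=|\zeta_k|e^{i\phi_k},\qquad I_k=\frac{|\zeta_k|^2}{2\omega_k^2}.$$
Then $N=\frac12\sum_k|\zeta_k|^2$. Differentiating along (2) gives
$$\dot\zeta_k=-i\sqrt\lambda\,\omega_k\zeta_k-i\big(h\omega_k\operatorname{Re}\zeta_k+\operatorname{Im}\zeta_k\big)+O(\mathcal E).$$
The remainder comes from $\dot e_k$ and $\dot{\mathbf n}_k$, and its constant depends only on $U$. Consequently,
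$$\begin{aligned}\tfrac d{dt}\log|\zeta_k|^2&=-h\omega_k\sin2\phi_k+O(1+\mathcal E/|\zeta_k|),\\ \dot\phi_k&=-\sqrt\lambda\,\omega_k+O(1+|h|+\mathcal E/|\zeta_k|).\end{aligned}\tag{6}$$

**Averaging.** Suppose that $h$, $\mathcal E$ and all $\mathcal E/|\zeta_k|$ are bounded. Let $\psi$ be one of $\phi_k$, $\phi_k+\phi_l$, or $\phi_k-\phi_l$ with $k\ne l$ in the last case, or twice one of these. Let $\varpi$ be the same combination of the $\omega_k$. It is bounded away from zero on $U$.

If $a(t)$ and $\dot a(t)$ are bounded, then (6) gives
$$ae^{i\psi}=\dot R+O(\lambda^{-1/2}),\qquad R=\frac{iae^{i\psi}}{\sqrt\lambda\,\varpi}=O(\lambda^{-1/2}).\tag{7}$$

The first lemma shows that almost every run retains enough of each mode to be amplified.

**Lemma 5.** *Let $\mathcal K\subset\mathcal M_s$ be compact and let $\lambda$ be large. For almost every state from which MGF($\lambda$) converges to a point of $\mathcal K$, we have $\min_k|\zeta_k|\ge\mathcal E>0$ at all large integer times.*

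*Proof.* Apply Proposition 1 with $h_0=0$ and $\vartheta=(2d+\frac12)/(2d+1)$. The flow preserves null sets, so it suffices to consider initial states in a small neighbourhood of $\mathcal K\times\{0\}$. Apart from the equilibria, these have $\mathcal E_t>0$ for all $t$.

Put $s=e^{-\vartheta t}$. Then $\mathcal E_t=O(s)$, and (4) gives $|p_t|=O(s)$. If $|\zeta_k|<\mathcal E_t$, the state at time $t$ satisfies
$$|p|=O(s),\qquad|\zeta_k|=O(s),\qquad|\zeta_l|=O(\sqrt s)\quad(l\ne k).$$
For fixed $\lambda$, the $\zeta_l$, the $m$ components of $p$, and $m$ tangential position coordinates form local coordinates on phase space. So this set has volume $O(s^{m+2+(n-1)})=O(s^{2d+1})$.

The flow multiplies volume by $e^{-2dt}$. The corresponding initial states therefore have measure $O(e^{2dt}s^{2d+1})=O(e^{-t/2})$. The Borel–Cantelli lemma concludes. ∎

The second lemma makes the intensities $I_k$ follow prescribed references $e^{g_k(t)}$. Use the feedback
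$$\ell_k=\log I_k-g_k(t),\qquad h=\kappa\sum_k\ell_k\,\omega_k\sin2\phi_k.\tag{8}$$
It does not depend on the signs of the $e_k$. Recording $h$ along the resulting trajectory gives an ordinary schedule.

**Lemma 6.** *Given $U$, $B\ge1$ and $\mu\in(0,1)$, there are $\kappa,\lambda_1$ with the following property. Let $\lambda\ge\lambda_1$, let the $g_k$ be $B$-Lipschitz, and suppose $\ell=0$ initially. Under (8), we have $|\ell|\le\mu$ for as long as*
$$w\in U,\qquad\mathcal E\le B,\qquad\mathcal E\le B\min_ke^{g_k/2}.\tag{9}$$
*In particular, $h$ is bounded independently of $\lambda$ and of the elapsed time.*

*Proof.* While $|\ell|\le1$, condition (9) bounds every $\mathcal E/|\zeta_k|$. For $W=\frac12|\ell|^2$, equation (6) gives
$$\dot W\le-\kappa\Big(\sum_k\ell_k\omega_k\sin2\phi_k\Big)^2+C_0,$$
where $C_0$ depends only on $U$ and $B$. The square equals $\frac12\sum_k\omega_k^2\ell_k^2$ plus terms covered by (7). Let $\omega_*$ be the least value of any $\omega_k$ on $U$. For some real $R=O_\kappa(\lambda^{-1/2})$, we obtain
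$$\tfrac d{dt}(W-R)\le-\kappa\omega_*^2(W-R)+C_0+O_\kappa(\lambda^{-1/2}).$$
Hence $W\le C_0/(\kappa\omega_*^2)+O_\kappa(\lambda^{-1/2})$, uniformly in time. Choose $\kappa$, and then $\lambda_1$, to make this smaller than $\mu^2/2$. Then $|\ell|$ never reaches $1$. ∎

## D Proofs of the Main Results

### D.1 Proof of Theorem 1

By compactness, it suffices to treat original limits near a fixed $q_0\in\mathcal G$ and targets near a fixed $q_1\in\mathcal M$.

Take the family of Lemma 4. We may assume that $\mathbb B$ has radius $r$ in a chart containing the ball of radius $2r$. Let $U$ be a compact neighbourhood of all the paths $q_\xi([0,T])$, on which $K$ has distinct positive eigenvalues.

We choose constants in this order: a large time $T'>T$, a small $\mu$, a large $B$, the gain $\kappa$, and finally $\lambda_1$. Below, unsubscripted $O(\cdot)$ constants are independent of $\mu,B,\kappa,\lambda$ and $\xi$. The notation $o(1)$ refers to $\lambda\to\infty$ with the other constants fixed.

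**Step 1: Amplifying the modes.** Suppose the original limit is at distance less than $\sqrt\mu$ from $q_0$. By Lemma 5, we can wait until a time $t_1\ge t_0$ at which $|w-q_0|<\sqrt\mu$, the energy $\varepsilon>0$ is as small as we wish, and $\min_k|\zeta_k|\ge\varepsilon$. The intensities $I_k^0$ at that time satisfy
$$\varepsilon^2=O(\min_kI_k^0),\qquad\max_kI_k^0=O(\varepsilon),\qquad\max_kI_k^0\le\mu .$$
Set $T_1=\log(\mu/\min_kI_k^0)=O(\log(1/\varepsilon))$. We wait long enough that $\varepsilon\le\mu$ and $T_1\sqrt\varepsilon\le\sqrt\mu$.

Relabel $t_1$ as $-T_1$. On $[-T_1,0]$, apply (8) with
$$g_k(t)=\max\{\log I_k^0,\ \log\mu+t\}.$$
Then $\min_ke^{g_k}=\mu e^t$ and $g_k(0)=\log\mu$. Put $\Gamma(t)=\varepsilon+\mu e^t$.

While (9) holds, Lemma 6 gives $N=O(\Gamma)$. By (4),
$$\tfrac d{dt}|p|\le-|p|+O(|p|^2+\Gamma).$$
Since $\Gamma$ is increasing and at most $2\mu$, for small $\mu$ this yields $|p|\le\sqrt{2\varepsilon}+O(\Gamma)$. Hence $\mathcal E=O(\Gamma)$, and the distance travelled is $O(T_1\sqrt\varepsilon+\sqrt\mu)=O(\sqrt\mu)$. Also $\Gamma=O(\sqrt{\mu e^t})$, because $\varepsilon^2=O(\mu e^{-T_1})$.

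These estimates show that (9) cannot fail when $\mu$ is small and $B$ is large. At time $0$,
$$|w-q_0|+|p|=O(\sqrt\mu).$$

**Step 2: Following the prescribed path.** Cut $c_\xi$ off near the ends of $[0,T]$, mollify it, and add $\mu$. With one sufficiently small smoothing scale for the whole compact family, this gives controls $\tilde c_\xi$ with
$$\mu\le\tilde c_\xi=O(1),\qquad\tilde c_\xi(0)=\tilde c_\xi(T)=\mu,\qquad\|\tilde c_\xi-c_\xi\|_{L^1(0,T)}=O(\mu).$$
They are jointly continuous in $(\xi,t)$, and their logarithms are $B$-Lipschitz for large $B$. Continue (8) on $[0,T]$ with $g_k=\log\tilde c_\xi$.

To compute the mean force, freeze $e=e_k(w)$ and put $\varphi=\langle e,f\rangle$. Differentiate the identity $P\nabla\varphi=0$ in the direction $\nabla\varphi=\omega_k\mathbf n_k$. This gives
$$\omega_k^2P'[\mathbf n_k]\mathbf n_k=-P\,\nabla^2\varphi\,\nabla\varphi=-\tfrac12P\nabla\langle e,Ke\rangle=-\tfrac12P\nabla\omega_k^2 .$$
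The last equality is the derivative formula for a simple eigenvalue.

Substitute $\dot w=p+\sum_k|\zeta_k|\sin\phi_k\,\mathbf n_k$ into (4). Apart from terms covered by (7), whose integrals are $o(1)$, we get
$$\dot w=p,\qquad\dot p=-p+P'[p]p-\tfrac12\sum_kI_kP\nabla\omega_k^2.\tag{10}$$
By Lemma 6, $I_k=\tilde c_\xi+O(\mu)$, so the last term is $-\tilde c_\xi P\nabla S+O(\mu)$. With that term replaced by $-c_\xi P\nabla S$, system (10) is equation (3) in ambient coordinates. Grönwall's inequality gives
$$|w-q_\xi|+|p-\dot q_\xi|=O(\sqrt\mu)+o(1).\tag{11}$$

This argument applies up to the first time that (9) fails or the left side of (11) reaches a fixed small constant. Until then $\mathcal E=O(1)$, so (11) excludes both events once $B\sqrt\mu$ is large. Thus (11) holds on $[0,T]$, and $N(T)=O(\mu)$.

**Step 3: Coasting.** Set $h=0$ after time $T$. The energy is now nonincreasing, and we no longer need distinct eigenvalues. From (4) and $PP'[x]P=0$,
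$$\dot N=-|\dot w^\perp|^2-\langle p,P'[\dot w]\dot w^\perp\rangle=-\langle p,P'[p]J^\dagger\dot f\rangle+O(N).$$
The coefficient of $\dot f$ has a bounded derivative, and $f=O(\lambda^{-1/2})$. Integration by parts and Grönwall's inequality give $N=O(\mu)+o(1)$ on $[T,T']$, as long as $w$ stays near $q_\xi$.

The pair $(w,p)$ solves the equations of (3) with $c=0$, up to an error $O(\sqrt N)$. So (11) extends to $[T,T']$, and this also keeps $w$ near $q_\xi$.

By Lemma 4, choosing $T'$ large, then $\mu$ small, then $\lambda$ large makes $|w_{T'}-\xi|$ and $\mathcal E_{T'}$ as small as desired. Proposition 1, with $h_0=0$ and $\vartheta=\frac12$, then gives a limit $\Psi(\xi)\in\mathcal M$ satisfying $|\Psi(\xi)-\xi|\le r/4$ in the chart.

**Step 4: Hitting the target.** The trajectories depend continuously on $\xi$ and converge uniformly, so $\Psi$ is continuous. If $|w^\star-q_1|\le r/2$, the map
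$$\xi\mapsto w^\star+\xi-\Psi(\xi)$$
sends $\mathbb B$ into itself. By Brouwer's theorem it has a fixed point, and there $\Psi(\xi)=w^\star$.

Lemma 6 bounds the amplitude of the ripple. From time $t_1$ onwards, $F\le\mathcal E/\lambda\le B/\lambda$. ∎

### D.2 Proof of Corollary 1

**Convergence for a small constant schedule.** Run MGF($\lambda_0$) from rest at $w_0=\alpha\bar w$. We use the balancedness estimate of Papazov et al. The energy identity gives $\int_0^\infty|\dot w|^2\le\lambda_0F(w_0)$. The product $\delta_i=w_{+i}w_{-i}$ satisfies $\ddot\delta_i+\dot\delta_i=2\dot w_{+i}\dot w_{-i}$. Hence
$$|\delta_i(t)-\delta_i(0)|\le\lambda_0F(w_0).$$
For a sufficiently small $\lambda_0\le\frac12$, the kernel therefore stays uniformly positive definite.

The derivative of $J$ is constant and $(J^\dagger)'=-J^\dagger J'J^\dagger+P(J')^\top K^{-1}$. So $J^\dagger$ and its derivative in $w$ are bounded along the trajectory, and so is $f$. By (4) and (5), for small $\varsigma>0$ the function $\mathcal E+\varsigma\langle\dot w,J^\dagger f\rangle$ is comparable to $\mathcal E$ and decays exponentially. The trajectory thus converges to a point of $\mathcal M$.

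**Reaching a generic state.** The equilibria $\mathcal M\times\{0\}$ are normally attracting. Their transverse eigenvalues are $-1$ and the roots of $z^2+z+\lambda_0\omega_k^2$. By the stable foliation theorem (Fenichel, 1979), the basin of such a manifold is open and the limit map is a $C^1$ submersion. States with limit in $\mathcal G$ are therefore dense in the basin.

Apply Lemma 2 in $\mathbb R^{2d}$, with $\Phi=F$ and $\varkappa=1$, using Lemma 1(4). The resulting determinant is a nonzero polynomial in $\alpha$. Outside its finitely many roots, Krener's theorem shows that schedules with values in $\{\lambda_0,2\lambda_0\}$ reach open sets arbitrarily close to $(w_0,0)$.

Some interior point of this reachable set therefore has an MGF($\lambda_0$) limit $q\in\mathcal G$. Fix a compact neighbourhood $\mathcal K_0\subset\mathcal G$ of $q$.

Given a large $\lambda$, continue at $\lambda_0$ until $|w-q|$ and $\frac12|\dot w|^2+\lambda F$ are sufficiently small. The state is still interior to the reachable set. By Proposition 1, all nearby states have their MGF($\lambda$) limit in $\mathcal K_0$. Choose one outside the null set of Theorem 1, and apply that theorem. ∎

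### D.3 Proof of Theorem 2

Fix $\lambda$. Prefix the warm-up of D.2 to the family of schedules in D.1, and call the results $\lambda_\xi(t)$. Put $\tau=1-\beta$, $\gamma_k=\tau^2\lambda_\xi(k\tau)$ and $\dot w_k=(w_k-w_{k-1})/\tau$. Recursion (1) becomes
$$\dot w_{k+1}=\dot w_k-\tau\big(\dot w_k+\lambda_\xi(k\tau)\nabla F(w_k)\big),\qquad w_{k+1}=w_k+\tau\dot w_{k+1}.$$
The schedules have finitely many jumps, at times independent of $\xi$, and are uniformly continuous in $(\xi,t)$ between jumps. As $\tau\to0$, this Euler scheme therefore converges to the flow, uniformly in $\xi$, up to the end of Step 3.

After that time the schedule is constant. Let $Y$ be the phase-space field, and let $V$ be the function from A.1. One step changes the state by $\tau Y+O_\lambda(\tau^2|Y|)$. Moreover, $|Y|^2+|\nabla V|^2=O_\lambda(V)$. Taylor's formula gives, for small $\tau$,
$$V_{k+1}\le\big(1-\vartheta'\tau+O_\lambda(\tau^2)\big)V_k\le e^{-\vartheta\tau}V_k .$$
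So the energy and length bounds of Proposition 1 also hold for the iterates.

Their limit $\Psi_\tau(\xi)\in\mathcal M$ is continuous in $\xi$ and satisfies $|\Psi_\tau(\xi)-\xi|\le r/2$ for small $\tau$. Step 4 now gives a $\xi$ with $\Psi_\tau(\xi)=w^\star$. The bounds on the step sizes and on the loss follow from those for the flow, after enlarging $C$. ∎
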